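# How Many Convex Pieces Does the Possibly Efficient Set of an Interval Multiple Objective Linear Programming Problem Need in Fixed Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an interval multiple objective linear programming (IMOLP) problem with $n$ variables, $m$ inequality constraints, a fixed constraint matrix, and intervals in the objective functions and the right-hand side. A formula of Tu expresses its possibly efficient set as a union of convex polyhedra. For fixed $n\ge3$, this union can have $\Theta(m^n)$ terms, none contained in another. We determine how far it can be shortened in the worst case when $n$ is fixed. It is always enough to keep $O(m^{n-1})$ terms, and some problems with one exact objective function need $\Omega(m^{n-1})$ convex sets of any kind. If only $r$ right-hand sides are intervals, the exact order is $\sum_{j=0}^{n-2}r^jm^{\lfloor (n-j)/2\rfloor}$. If $n\ge3$ and every scenario is feasible, the exponent drops once more: for $k$ objective functions and every $\varepsilon>0$, $O(km^{n-2+\varepsilon})$ terms suffice, while $\Omega(m^{n-2})$ convex sets can be necessary.

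**Keywords:** interval multiple objective linear programming; the possibly efficient set; convex cover; hyperplane arrangement

**MSC:** 90C29; 90C05; 52C35

## 1. Introduction

A decision maker who knows the data of a linear model only up to intervals may wish to choose among all solutions that are efficient for some values of the data. These solutions usually form a non-convex set. Once the set is written as a union of convex pieces, a preferred solution can be sought piece by piece, so the number of pieces is a basic measure of the cost of a description. Throughout, inequalities between matrices are understood entrywise, and $e$ is a vector of ones.

We study the following IMOLP problem:

$$\text{“maximize” } Cx, \tag{1}$$

$$Ax\le b, \tag{2}$$

$$C\in IC,\quad b\in ib. \tag{3}$$

Here $A$ is a fixed $m\times n$ matrix with $m\ge1$ and $n\ge2$, $IC=\{C\mid \underline C\le C\le\overline C\}$ is a $k\times n$ interval matrix, and $ib=\{b\mid \underline b\le b\le\overline b\}$. Sign restrictions, if any, are counted among the constraints. A pair $(C,b)$ satisfying (3) is a *scenario*. A solution $x$ of (2) is *efficient* for it if no solution $x'$ of (2) has $Cx'\ge Cx$ and $Cx'\ne Cx$. The points that are efficient for at least one scenario form the *possibly efficient set* $E_p$.

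Extending his methods in [15,16], Tu [17, Property 2.7] proves a formula

$$E_p=\bigcup_{I\in T_2}S(I), \tag{4}$$

where the $S(I)$ are convex polyhedra and $T_2$ is a family of index sets that depends only on $A$ and $IC$. For one objective function, Garajová and Hladík [6] give a decomposition by complementary slackness which is also exact for a fixed matrix. In that setting, membership of a given point can be tested in polynomial time, see Rada et al. [14], but optimizing a linear function over $E_p$ is NP-hard, see [6] and Mohammadi and Gentili [11].

If $b$ is exact, then $E_p$ is a union of faces of one polyhedron, and McMullen's upper bound theorem [9] gives $O(m^{\lfloor n/2\rfloor})$ pieces. If $b$ varies, (4) gives $O(m^n)$ pieces. Bounds in parametric linear programming, see, for example, Murty [12] and Michini and Wang [10], count bases or regions of the parameter space. They do not determine the size of a shortest description of $E_p$, because one convex piece may serve many bases. We are not aware of earlier matching bounds for this size in fixed dimension with interval right-hand sides.

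Let $\kappa$ be the least number of arbitrary convex sets whose union is $E_p$. Let $\tau$ be the least number of terms of (4) whose union is $E_p$. Clearly $\kappa\le\tau\le|T_2|$. In this paper, we prove the following worst-case bounds for fixed $n$. Each holds for both $\kappa$ and $\tau$.

| Class of problems | Worst-case number of pieces | Properties |
|---|---|---|
| All problems (1)-(3) | $\Theta(m^{n-1})$ | 2.3, 2.5 |
| At most $r$ interval right-hand sides | $\Theta\big(\sum_{j=0}^{n-2}r^jm^{\lfloor (n-j)/2\rfloor}\big)$ | 2.6 |
| Every scenario feasible, $n\ge3$ | $\Omega(m^{n-2})$ and $O(km^{n-2+\varepsilon})$ | 2.5, 2.10 |

The hidden constants depend only on $n$ and, where it occurs, on $\varepsilon>0$. No non-degeneracy or boundedness is assumed. We also shorten the outer estimate given in [17] for interval constraint matrices.

## 2. Shortest Descriptions of the Possibly Efficient Set of IMOLP Problem (1)-(3)

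### 2.1. A General Case

Let $a_i$ be the $i$-th row of $A$. For $I\subseteq\{1,\dots,m\}$, let $\operatorname{cone}(I)$ and $\operatorname{span}(I)$ be the convex cone and the linear space generated by the rows $a_i$, $i\in I$. We call $I$ *admissible* if $\lambda^TC\in\operatorname{cone}(I)$ for some $\lambda>0$ and $C\in IC$.

The family $T_2$ consists of the minimal admissible sets. In [17] it is defined through the extreme points of a pointed polyhedron of dual multipliers. The definitions agree because every non-empty face of that polyhedron contains an extreme point. By Carathéodory's theorem, the rows indexed by a member of $T_2$ are linearly independent. Put

$$V(x)=\{i\mid a_ix\ge\underline b_i\},\qquad S(I)=\{x\mid Ax\le\overline b,\ I\subseteq V(x)\}.$$

For completeness, we include a proof of (4) in this notation.

**Property 2.1** (Tu [17]). *A point $x$ belongs to $E_p$ if and only if $Ax\le\overline b$ and $V(x)$ is admissible.*

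**Proof.** A feasible point of a scenario is efficient if and only if it maximizes $\lambda^TCx$ for some $\lambda>0$, see Isermann [7]. By duality, this means that $\lambda^TC$ lies in the cone of the active rows. If $Ax\le b$ with $b\in ib$, then $Ax\le\overline b$ and all active rows belong to $V(x)$. Conversely, if $Ax\le\overline b$, then the choice $b_i=\max\{\underline b_i,a_ix\}$ makes $x$ feasible with active set $V(x)$. □

A family of admissible sets is called *sufficient* if $V(x)$ contains one of its members for every $x\in E_p$. Each member can be replaced by a member of $T_2$ contained in it. Thus $\tau$ is the least size of a sufficient family.

**Example 2.1.** Let $n\ge3$ and $m=nN$. The sphere $\{a\mid \|a\|=1,\ ae=1\}$ has positive dimension and contains the $n$ unit vectors. Choose $N$ distinct rows on it close to each unit vector. Take the objective function $e^Tx$ and $ib=[0,1]^m$, so that every scenario is feasible.

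A set $I$ with one row from each of the $n$ groups has $e^T$ in the interior of its cone, so $I\in T_2$. Suppose $S(I)\subseteq S(J)$ for some $J\in T_2$. Comparing the two sets near the origin and using Farkas' lemma, we see that each row in $J$ lies in $\operatorname{cone}(I)$. It is then a convex combination of the rows in $I$. Since all rows lie on a sphere, $J\subseteq I$, and hence $J=I$. Therefore (4) has at least $(m/n)^n$ terms, none contained in another.

**Remark 2.1.** No member $I$ of $T_2$ can be omitted for all right-hand sides at once. For the exact vector with $b_i=0$ on $I$ and $b_i=1$ elsewhere, we have $V(0)=I$. Any shortening of (4) must therefore use $ib$.

The objective functions can be replaced by one polytope.

**Property 2.2.** *There is a polytope $Q$ with at most $k2^n$ vertices such that $I$ is admissible if and only if $\operatorname{cone}(I)\cap Q\ne\varnothing$. If $I\in T_2$, then $Q\cap\operatorname{span}(I)\subseteq\operatorname{cone}(I)$.*

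**Proof.** For each admissible set choose a corresponding $\lambda>0$ with $e^T\lambda=1$. For a small $\delta>0$, all these vectors lie in the simplex $\Lambda=\{\lambda\mid\lambda\ge\delta e,\ e^T\lambda=1\}$. The set

$$Q=\{\lambda^TC\mid\lambda\in\Lambda,\ C\in IC\}=\{c\mid \lambda^T\underline C\le c\le\lambda^T\overline C\text{ for some }\lambda\in\Lambda\}$$

is convex and characterizes admissibility. Writing $\lambda$ as a convex combination of the vertices of $\Lambda$ shows that $Q$ is the convex hull of $k$ boxes.

For $I\in T_2$, the convex set $Q\cap\operatorname{span}(I)$ meets the simplicial cone $\operatorname{cone}(I)$. By minimality of $I$, it misses the relative boundary of this cone. Hence it lies in the cone. □

Our first main result attaches at most one term of (4) to each region cut out by the hyperplanes $a_id=0$.

**Property 2.3.** *Every problem* (1)-(3) *satisfies*

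$$\tau\le 2\sum_{j=0}^{n-1}\binom{m-1}{j}. \tag{5}$$

**Proof.** Call $d\in\mathbb R^n$ *generic* if $a_id\ne0$ for every non-zero row, and put $W_d=\{i\mid a_id>0\}$. By Schläfli's bound on the regions of a central hyperplane arrangement, see Cover [5], the number of sets $W_d$ with generic $d$ is at most the right-hand side of (5).

Let $\varphi(v)=\min_{c\in Q}cv$. For $U\subseteq W_d$, the polyhedron

$$P_U=\{v\mid a_iv\le\underline b_i,\ i\in U\}$$

is non-empty, since it contains $-\mu d$ for large $\mu$. Maximizing $\varphi$ over $P_U$ is a linear program whose dual is feasible exactly when $\operatorname{cone}(U)$ meets $Q$. Thus the maximum is attained if and only if $U$ is admissible.

We break ties by the Euclidean norm, a standard device (compare Clarkson [4]). Order the pairs $\psi(v)=(\varphi(v),-\|v\|^2)$ lexicographically. For admissible $U\subseteq W_d$, let $v(U)$ be the unique maximizer of $\psi$ on $P_U$, and put

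$$B(U)=\{i\in U\mid a_iv(U)=\underline b_i\}.$$

If some $u\in P_{B(U)}$ had $\psi(u)>\psi(v(U))$, a short step from $v(U)$ towards $u$ would stay in $P_U$. It would also increase $\psi$, since both components of $\psi$ are concave. This is impossible, so

$$B(U)\text{ is admissible and }v(B(U))=v(U). \tag{6}$$

We show that the sets $B(W_d)$, for generic $d$ with $W_d$ admissible, form a sufficient family. Let $x\in E_p$ and $V=V(x)$. The set $V$ contains a member of $T_2$. Its rows are independent, so it lies in some $W_d$. Among all generic $d$ for which $W_d\cap V$ is admissible, choose one that **minimizes** $\psi(v(W_d\cap V))$. Write $v=v(W_d\cap V)$ and $B=B(W_d\cap V)$.

For small $\delta>0$, the vector $d'=x-v+\delta d$ is generic, and $W'=W_{d'}$ satisfies

$$a_iv\le a_ix\quad\text{for all }i\in W'. \tag{7}$$

For $i\in B$ we have $a_ix\ge\underline b_i=a_iv$ and $a_id>0$. Hence $B\subseteq W'\cap V$. By (6), $W'\cap V$ is admissible and $\psi(v(W'\cap V))\le\psi(v)$. The choice of $d$ forces equality, and uniqueness of the maximizer on $P_B$ gives $v(W'\cap V)=v$.

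For $i\in W'\setminus V$, (7) gives $a_iv\le a_ix<\underline b_i$. Thus the remaining constraints of $P_{W'}$ hold strictly at $v$. Consequently $v(W')=v$ and $B(W')\subseteq V$. □

This family is obtained by solving at most one linear program and one convex quadratic program for each set $W_d$. It is not necessary to list $T_2$.

For the lower bounds we use the following system $G(j,N)$, where $j\ge0$, $N\ge1$, and the variables are $z\in\mathbb R^j$ and $t\in\mathbb R$:

$$z_l+st\le[s,N],\qquad l=1,\dots,j,\quad s=0,\dots,N-1, \tag{8}$$

$$-\sum_{l=1}^jz_l+(1-s)t\le[-s,N],\qquad s=0,\dots,j(N-1). \tag{9}$$

We label the rows in (8) by $(l,s)$ and those in (9) by $(0,s)$. There are at most $2jN$ rows if $j\ge1$, and one row if $j=0$.

**Property 2.4.** *Let $0\le t<1/3$, $\zeta\in[0,N-1]^j$ and $z=(1-t)\zeta$. Let $V=V(z,t)$ be formed for $G(j,N)$.*

(a) *If $\zeta$ is integral, then $V$ contains $j+1$ rows whose sum is $(0,\dots,0,1)$.*

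(b) *If some $\zeta_l$ has fractional part $1/2$, then every vector $(0,\dots,0,\gamma)\in\operatorname{cone}(V)$ has $\gamma\le0$.*

**Proof.** For $l\ge1$, substitution gives

$$(l,s)\in V\iff s\le\zeta_l,\qquad (0,s)\in V\iff s\ge\sum_l\zeta_l-\frac t{1-t}.$$

For (a), add the rows $(l,\zeta_l)$, $l=1,\dots,j$, and the row $(0,\sum_l\zeta_l)$.

For (b), put $\sigma=\sum_l\lfloor\zeta_l\rfloor$. Since $\sum_l\zeta_l\ge\sigma+1/2$ and $t/(1-t)<1/2$, every row $(0,s)\in V$ has $s\ge\sigma+1$. A non-negative combination with zero $z$-part gives the same total weight $\mu$ to each of the $j+1$ groups of rows. Its last component is therefore at most $\mu\sigma+\mu(1-(\sigma+1))=0$. □

At all points considered in Property 2.4, the left-hand sides of (8) and (9) are at most $N$. We use the familiar observation that $\kappa$ is at least the size of any subset of $E_p$ in which the segment between any two distinct points leaves $E_p$.

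**Property 2.5.** (a) *If $m\ge2n-2$, there is a problem with $n$ variables, at most $m$ constraints and one exact objective function for which*

$$\kappa\ge\left\lfloor\frac m{2n-2}\right\rfloor^{n-1}.$$

(b) *If $n\ge3$ and $m\ge2n-4$, there is such a problem in which every scenario has an optimal solution and*

$$\kappa\ge\left\lfloor\frac m{2n-4}\right\rfloor^{n-2}.$$

**Proof.** (a) Take $j=n-1$ and $N=\lfloor m/(2j)\rfloor$, and maximize $t$ subject to $G(j,N)$. By Properties 2.1 and 2.4(a), the $N^j$ points $(\zeta,0)$ with $\zeta\in\{0,\dots,N-1\}^j$ belong to $E_p$. The segment between any two contains a point with a coordinate of fractional part $1/2$. By Property 2.4(b), that point is not in $E_p$.

(b) Take $j=n-2$ and $N=\lfloor m/(2j)\rfloor$. Add a new variable $w$ to every left-hand side of $G(j,N)$, and maximize $t+(j+1)w$. Every scenario is feasible, since $w$ can be taken very negative. The $j+1$ rows in Property 2.4(a) now add up to the objective vector. Hence every scenario has an optimal solution, and the points $(\zeta,0,0)$ with $\zeta\in\{0,\dots,N-1\}^j$ belong to $E_p$. On the hyperplane $w=0$ the sets $V$ are unchanged, so Property 2.4(b) applies as in (a). □

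**Remark 2.2.** For all $n\ge2$ and $m\ge2n-2$, the worst-case values of $\kappa$ and $\tau$ thus lie between $\lfloor m/(2n-2)\rfloor^{n-1}$ and $2(3m/(n-1))^{n-1}$. Their $(n-1)$-th roots have order $m/n$, with absolute constants.

### 2.2. A Special Case: Few Interval Right-Hand Sides

Call row $i$ an *interval row* if $\underline b_i<\overline b_i$, and an *exact row* otherwise. With the convention $0^0=1$, put

$$\Phi_n(m,r)=\sum_{j=0}^{n-2}r^j\,m^{\lfloor(n-j)/2\rfloor}.$$

**Property 2.6.** *Fix $n\ge2$ and let $0\le r\le m$. Among problems with at most $m$ rows, of which at most $r$ are interval rows, the largest values of $\kappa$ and of $\tau$ are both $\Theta(\Phi_n(m,r))$. The lower bound is attained with one objective function, which can be taken exact if $r\ge4n$.*

**Proof.** *Upper bound.* First consider the points $x\in E_p$ for which $V(x)$ contains no non-zero exact row. The interval rows in $V(x)$ then form an admissible set. Property 2.3, applied to the interval rows alone, handles all these points with $O(1+r^{n-1})$ sets.

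Every other point of $E_p$ lies in the relative interior of a face of dimension at most $n-1$ of the polyhedron defined by the exact rows. This face and the signs of $a_ix-\underline b_i$ on the interval rows determine $V(x)$. We keep all the resulting sets $V(x)$ and count them.

Given a polyhedron $P\subseteq\mathbb R^n$ defined by at most $m$ inequalities and $r$ affine functions, partition the relative interior of each face of dimension at most $n-1$ according to the signs of the functions. Call the non-empty parts *cells*, and let $g(n,r)$ be the largest possible number of cells. We have $g(0,r)=0$. For $n\ge1$, the upper bound theorem [9], applied after truncation by a large cube, gives $g(n,0)=O(m^{\lfloor n/2\rfloor})$.

Suppose that the last function splits a cell $Z$ of the previous functions, lying in the relative interior of a face $F$. It produces at most three parts. Its zero set is a hyperplane $H$ that meets $Z$ and does not contain $F$. Thus $F\cap H$ is a face of $P\cap H$ of dimension at most $n-2$, and $Z\cap H$ is a cell of the previous functions for $P\cap H$ in $H$. Different cells $Z$ give different cells in $H$. Hence

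$$g(n,r)\le g(n,r-1)+2g(n-1,r-1),$$

and induction yields

$$g(n,r)\le\sum_{j=0}^{n-1}2^j\binom rj\,g(n-j,0).$$

Since $r^{n-1}\le r^{n-2}m$, we obtain $\tau=O(\Phi_n(m,r))$.

*Lower bound.* First let $r\ge4n$. Choose the index $j$ of a largest term of $\Phi_n(m,r)$, and put

$$q=\lfloor(n-j)/2\rfloor\ge1,\qquad N=\lfloor r/(4n)\rfloor,\qquad M=\lfloor m/n\rfloor.$$

Fix a set $D\subset(0,1/3)$ with $M$ elements. The variables are $z\in\mathbb R^j$ and $t_h,w_h$ for $h=1,\dots,q$, together with one unused variable if $n-j$ is odd. Maximize $\sum_h(t_h+w_h)$ subject to $G(j,N)$ in the variables $(z,t_1)$ and

$$t_h\le[0,1],\qquad h=2,\dots,q, \tag{10}$$

$$w_h+2\theta t_h\le\theta^2,\qquad h=1,\dots,q,\quad\theta\in D. \tag{11}$$

There are at most $2jN+q\le r/2$ interval rows and $qM\le m/2$ exact rows.

For $\zeta\in\{0,\dots,N-1\}^j$ and $(\theta_1,\dots,\theta_q)\in D^q$, consider the point

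$$z=(1-\theta_1)\zeta,\qquad t_h=\theta_h,\qquad w_h=-\theta_h^2. \tag{12}$$

Row (11) has slack $(\theta-\theta_h)^2$ there, so exactly one such row is active for each $h$. Give these active rows weight $1$, the rows from Property 2.4(a) weight $1-2\theta_1$, and the rows (10) weights $1-2\theta_h$. The resulting sum is the objective vector. Hence all points (12) belong to $E_p$.

If two of these points differ in some $\theta_h$, no row containing $w_h$ is active at their midpoint. These rows are exact, so the midpoint is not in $E_p$. If the points differ only in $\zeta$, choose a point between them at which some $\zeta_l$ has fractional part $1/2$. A representation of the objective vector there must give weight $1$ to the only active row containing $w_1$. The rows of $G(j,N)$ would then have to produce $(0,\dots,0,1-2\theta_1)$, contrary to Property 2.4(b). Therefore $\kappa\ge N^jM^q=\Omega(\Phi_n(m,r))$.

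Now let $r<4n$, so that $\Phi_n(m,r)=O(m^{\lfloor n/2\rfloor})$. The case $m<n$ is trivial. Otherwise take $j=0$, keep only the rows (11), and replace the objective coefficient of each $t_h$ by $[0,1]$. The point (12) is optimal for the coefficients $2\theta_h$. The same midpoint argument gives $\kappa\ge M^{\lfloor n/2\rfloor}$. □

**Remark 2.3.** The order of $\Phi_n(m,r)$ is

$$m(m+r^2)^{(n-2)/2}\ \text{ for even }n,\qquad m(r+1)(m+r^2)^{(n-3)/2}\ \text{ for odd }n.$$

In even dimension, up to $\sqrt m$ interval right-hand sides therefore leave the worst-case order for exact right-hand sides unchanged.

**Remark 2.4.** All our lower bounds keep their order for problems with non-negative variables and bounded feasible sets. Enclose the finitely many selected points in the interior of a box, add its $2n$ inequalities as exact rows, and translate its lower corner to the origin. For Property 2.5(b), let the box also contain a solution of $Ax\le\underline b$.

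### 2.3. A Special Case: Every Scenario Is Feasible

Every scenario is feasible if and only if $Ax\le\underline b$ has a solution. We show that the exponent in Property 2.5(b) is then the correct one for fixed $k$. The proof saves one factor $m$ by an exchange argument, and almost another by a general result on intersections of halfspaces, which we prove first.

Below, a *halfspace* is a set $\{x\mid gx\ge\beta\}$, where $g=0$ is allowed. Families are indexed, so repetitions are allowed. The case $p=2$ of the next property follows the known idea of sparse graphs for halfspaces in $\mathbb R^3$; compare Mustafa and Ray [13].

**Property 2.7.** *Let $p\ge2$, and let $F_1,\dots,F_p$ be families of at most $N$ halfspaces in $\mathbb R^{p+1}$. One can select at most $4\,p!\,N^{p-1}$ tuples from $F_1\times\dots\times F_p$ so that each point lying in some member of every $F_l$ lies in all members of a selected tuple.*

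**Proof.** If the halfspaces cover $\mathbb R^{p+1}$, Helly's theorem applied to their complements shows that at most $p+2$ of them do so. Select all tuples that use one of these. There are at most $(p+2)N^{p-1}$ such tuples.

Otherwise, place the origin outside all the halfspaces and write each as $\{x\mid gx\ge1\}$. We use induction on $p$.

Let $p=2$, and let $R\subset\mathbb R^3$ be the convex hull of $0$ and all the vectors $g$. We form a graph on the halfspaces. For each non-zero vertex of $R$, choose one halfspace with that vector as its representative. Join the representatives of adjacent vertices. Write the vector of each remaining halfspace as a convex combination of at most four vertices, and join that halfspace to the representatives of the non-zero ones. Since the graph of $R$ is planar, there are at most $4\cdot2N$ edges in total.

For any $x$, the vertices $g$ of $R$ with $gx\ge1$, if there are any, induce a connected graph. Indeed, each has an increasing path to the face on which $gx$ is maximal. Every other halfspace containing $x$ is joined to a representative containing $x$. Thus the halfspaces containing $x$ induce a connected graph. If both families occur in it, it has an edge between $F_1$ and $F_2$. It suffices to select all edges between the two families.

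Let $p\ge3$. For each $l$ and each non-empty $H\in F_l$, apply the induction hypothesis to the other $p-1$ families inside the boundary hyperplane of $H$, and add $H$ to the resulting tuples. This selects at most $pN\cdot4(p-1)!\,N^{p-2}$ tuples. Suppose that $x$ lies in a member of every family, and put

$$\mu=\min_l\max_{g\in F_l}gx\ge1.$$

The point $x/\mu$ lies in a member of every family and on the boundary of one of these members. Hence it lies in all members of a selected tuple. Every one of our halfspaces that contains $x/\mu$ also contains $x$. □

To apply this property, we must split a set of tuples into products. A *determinant test* on $X^p$, where $X$ is a finite set, is a function

$$\chi(i_1,\dots,i_p)=\operatorname{sign}\det\big(f_1(i_1),\dots,f_p(i_p)\big),$$

with arbitrary maps $f_l:X\to\mathbb R^p$. If instead $f_l:X\to\mathbb R^{p+1}$ and $g\in\mathbb R^{p+1}$ is fixed, then

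$$\operatorname{sign}\det\big(f_1(i_1),\dots,f_p(i_p),g\big)\text{ is also a determinant test on }X^p. \tag{13}$$

This is trivial for $g=0$, and otherwise follows by projecting along $g$.

Consider a class of functions, each defined on $X^p$ for some finite set $X$. We call the class *thin* if, for all $\varepsilon,\delta\in(0,1)$, there are an integer $K$ and a finite list of positive numbers $\rho_\alpha$ with

$$\sum_\alpha\rho_\alpha^{\,p-1+\varepsilon}\le\delta \tag{14}$$

such that the following holds. For each function in the class, one can colour $X$ with $K$ colours and choose *exceptional sets* $X_\alpha\subseteq X$ with $|X_\alpha|\le\rho_\alpha|X|$ so that, outside $\bigcup_\alpha X_\alpha^p$, the value of the function depends only on the sequence of colours of its arguments.

When checking thinness we may disregard sets $X$ of bounded size, since their elements can all receive different colours. We need two closure rules.

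(i) *For fixed $h$, the functions determined by the values of $h$ members of a thin class form a thin class.* Apply the definition with $\delta/h$, combine the $h$ colourings, and keep all exceptional sets.

(ii) *Adding an unused argument preserves thinness.* Suppose the original functions have $p-1\ge1$ arguments. For each $\alpha$, split $X$ into $\lceil1/\rho_\alpha\rceil\le2/\rho_\alpha$ parts of size at most $2\rho_\alpha|X|$, which is possible for large $|X|$. Replace $X_\alpha$ by its unions with the individual parts. The new sum in (14) is at most

$$\sum_\alpha\frac2{\rho_\alpha}(3\rho_\alpha)^{p-1+\varepsilon}\le2\cdot3^p\sum_\alpha\rho_\alpha^{\,p-2+\varepsilon},$$

which can be made arbitrarily small.

We also use the cutting lemma of Chazelle and Friedman [3], see Matoušek [8, Section 6.5]. It states that, for $M$ hyperplanes in $\mathbb R^d$ and $1<s<M$, the space can be divided into $O_d(s^d)$ full-dimensional cells, each an intersection of at most $d+1$ closed halfspaces, so that at most $M/s$ of the hyperplanes meet the interior of any one cell. The idea of reading a determinant's sign by locating an intersection point in a cutting is used by Cardinal et al. [2] to encode point configurations.

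**Property 2.8.** *For each $p\ge1$, the determinant tests with $p$ arguments form a thin class.*

**Proof.** For $p=1$, colour $i$ by the sign of $f_1(i)$. Let $p\ge2$ and assume the statement for $p-1$.

First consider tests in *general position*, meaning that any $p$ of the $p|X|$ vectors $f_l(i)$ are independent. For each $(i_1,\dots,i_{p-1})$ define a non-zero vector $u$ by

$$gu=\det\big(f_1(i_1),\dots,f_{p-1}(i_{p-1}),g\big)\quad\text{for all }g.$$

After a rotation, all these vectors have last coordinate $u_p\ne0$, and no $f_l(i)$ is parallel to the last axis. The equations $f_l(i)y=0$ then define $p|X|$ hyperplanes in the $(p-1)$-dimensional space $y_p=1$. No $p$ of them have a common point.

Apply the cutting lemma with a large constant $s$. A hyperplane that meets a closed cell but not its interior contains a non-empty face of the cell. There are at most $2^p$ faces, and each lies in fewer than $p$ hyperplanes. For large $|X|$, each closed cell $\Delta$ is therefore met by at most $2p|X|/s$ hyperplanes. Take as an exceptional set $X_\Delta$ the set of all $i$ for which one of the $p$ hyperplanes $f_l(i)y=0$ meets $\Delta$. These sets contribute

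$$O_p(s^{p-1})\,(2p/s)^{p-1+\varepsilon}=O_p(s^{-\varepsilon})$$

to (14). Fix $s$ so that this is at most $\delta/2$.

Order the cells. The sign of $u_p$ and the first cell $\Delta$ containing $u/u_p$ are determined by the signs of $gu$ for a bounded number of fixed vectors $g$. By (13), the induction hypothesis and rules (i) and (ii), they depend only on a bounded colouring, outside further exceptional sets that contribute at most $\delta/2$. Refine this colouring by recording, for each $i$ and each cell, whether $f_p(i)y$ is positive throughout the cell, negative throughout it, or neither.

The first $p-1$ hyperplanes of a tuple pass through $u/u_p$, so $i_1,\dots,i_{p-1}\in X_\Delta$. If the tuple is not in $X_\Delta^p$, then $i_p\notin X_\Delta$, and the colour of $i_p$ gives the sign of $f_p(i_p)u/u_p$. Together with the sign of $u_p$, this determines $\chi$. Thus the tests in general position form a thin class.

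For an arbitrary test, choose vectors $\eta_l(i)$ and consider the $2^p$ tests with maps $f_l+\sigma_l\eta_l$, where $\sigma\in\{-1,1\}^p$. A small generic choice puts all these tests in general position and preserves the signs of all non-zero determinants. By multilinearity, each original determinant is the average of its $2^p$ perturbed versions. It is therefore positive exactly when all of them are positive, and negative exactly when all are negative. Rule (i) finishes the induction. □

Call $\mathcal H\subseteq X^p$ *$h$-determined* if membership in $\mathcal H$ depends only on the values of $h$ determinant tests.

**Property 2.9.** *Let $p\ge2$, $h\ge1$ and $\varepsilon\in(0,1)$. There is a constant $\Gamma$ with the following property. If $H_i$, $i\in X$, are halfspaces in a space of dimension at most $p+1$, and $\mathcal H\subseteq X^p$ is $h$-determined, then*

$$\bigcup_{(i_1,\dots,i_p)\in\mathcal H}H_{i_1}\cap\dots\cap H_{i_p}$$

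*is the union of at most $\Gamma|X|^{p-1+\varepsilon}$ of its terms.*

**Proof.** By adding unused coordinates, assume the dimension is $p+1$. Apply Property 2.8 and rule (i) with $\delta=1/2$. Refine the colouring by membership in the exceptional sets. The number of colours is still bounded by a constant $K=K(p,h,\varepsilon)$. Each product of $p$ colour classes is now contained in some $X_\alpha^p$, contained in $\mathcal H$, or disjoint from $\mathcal H$.

Put $\Gamma=8\,p!\,K^p$ and use induction on $|X|$, the empty set being trivial. Apply Property 2.7 to each product contained in $\mathcal H$. Apply the induction hypothesis to each $\mathcal H\cap X_\alpha^p$; this set is $h$-determined, and $|X_\alpha|<|X|$. The number of retained terms is at most

$$4\,p!\,K^p|X|^{p-1}+\Gamma\sum_\alpha(\rho_\alpha|X|)^{p-1+\varepsilon}\le\Gamma|X|^{p-1+\varepsilon}.\qquad\square$$

**Remark 2.5.** Let $p\in\{n-1,n\}$, and let $a_i$ $(i\in X)$, $g$, $c$, $c'$ be vectors in $\mathbb R^n$. The tuples for which the cone generated by $a_{i_1},\dots,a_{i_p},g$ meets the segment $[c,c']$ form an $h$-determined set, with $h$ depending only on $n$.

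To see this, form the matrix whose rows are $a_{i_1},\dots,a_{i_p},g,c,c'$ and the $n$ unit vectors. The condition asks for a linear dependence whose coefficients are non-negative on $a_{i_1},\dots,a_{i_p},g$, non-positive and not both zero on $c,c'$, and zero on the unit vectors. For a matrix with $n$ columns and rank $n$, the signs of the $n\times n$ minors determine the sign patterns of all dependencies among the rows, see Björner et al. [1, Chapter 3]. The sign of each minor is a determinant test: assign its fixed rows as constant maps to the unused arguments, removing one fixed row by (13) when $p=n-1$.

**Property 2.10.** *Fix $n\ge3$ and $\varepsilon>0$. If $Ax\le\underline b$ has a solution, then $\tau=O(km^{n-2+\varepsilon})$.*

**Proof.** We may assume $\varepsilon<1$. Let $Ax^0\le\underline b$, and let $c_0,\dots,c_L$ be the vertices of $Q$, where $L<k2^n$. If the linear program

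$$\min\{y^T\underline b\mid y^TA=c_0,\ y\ge0\} \tag{15}$$

is feasible, it is bounded below by $c_0x^0$. In that case let $y^*$ be an optimal basic solution and $B^*$ its support. The set $B^*$ is admissible and has at most $n$ elements. If (15) is infeasible, omit everything below that involves $B^*$.

Consider the following sets of $(n-1)$-tuples $J$ of row indices:

$$\mathcal H_l=\{J\mid\operatorname{cone}(J)\cap[c_0,c_l]\ne\varnothing\},\qquad l=0,\dots,L,$$

$$\mathcal H'_i=\{J\mid c_0\in\operatorname{cone}(J\cup\{i\})\},\qquad i\in B^*.$$

By Remark 2.5, Property 2.9 applies to each of them, with $p=n-1$ and the halfspaces $\{x\mid a_jx\ge\underline b_j\}$, $j=1,\dots,m$. Form a family consisting of:

- all admissible sets with at most $n-2$ elements;
- the set $B^*$;
- the retained tuples $J$ from each $\mathcal H_l$;
- the sets $J\cup\{i\}$ for the retained tuples $J$ from each $\mathcal H'_i$.

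It has $O(km^{n-2+\varepsilon})$ members, all admissible. To show that it is sufficient, let $x\in E_p$ and choose $I\in T_2$ with $I\subseteq V(x)$. If $|I|\le n-2$, then $I$ is in the family.

Suppose $|I|=n-1$. The hyperplane $\operatorname{span}(I)$ meets $Q$, so it meets some segment $[c_0,c_l]$. By Property 2.2, the intersection lies in $\operatorname{cone}(I)$. Thus $V(x)$ contains a tuple of $\mathcal H_l$, and hence a retained one.

Suppose $|I|=n$. By Property 2.2, $c_0=y^TA$ for some $y\ge0$ supported in $I$. In particular (15) is feasible, and

$$y^{*T}Ax=c_0x=y^TAx\ge y^T\underline b\ge y^{*T}\underline b.$$

Thus $\sum_{i\in B^*}y_i^*(a_ix-\underline b_i)\ge0$. Either $B^*\subseteq V(x)$, and we are done, or $a_ix>\underline b_i$ for some $i\in B^*$.

In the latter case $a_i(x-x^0)>0$, while $a_j(x-x^0)\ge0$ for all $j\in I$. Consequently $c_0-\mu a_i\notin\operatorname{cone}(I)$ for large $\mu$. Take the largest $\mu\ge0$ for which this vector is in the cone. It lies on the boundary, and hence in $\operatorname{cone}(J)$ for some $J\subset I$ with $n-1$ elements. Then $J\in\mathcal H'_i$ and $J\subseteq V(x)$. Therefore $V(x)$ contains a retained tuple of $\mathcal H'_i$, and it also contains $i$. □

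For example, with three variables, a fixed number of objective functions and feasible scenarios, (4) can have cubically many terms, but $O(m^{1+\varepsilon})$ of them always suffice.

### 2.4. Interval Constraint Matrices

Now let $A$ range over an interval matrix $IA$. Tu [17, Property 2.6] proves that the possibly efficient set is contained in

$$\bigcup_{I\in T_2(IA,IC)}S(I,IA,ib), \tag{16}$$

and gives a sufficient condition for equality [17, Corollary 2.9]. Here $T_2(IA,IC)$ consists of the minimal sets that are admissible for some $A\in IA$. The set $S(I,IA,ib)$ consists of the points that, for some $A\in IA$ and $b\in ib$, satisfy $Ax\le b$ with equality on $I$.

**Corollary 2.11.** *For fixed $n\ge2$ and $\varepsilon>0$, the set* (16) *is the union of $O(m^{n-1+\varepsilon})$ of its terms, independently of $k$. The exponent cannot be replaced by a number smaller than $n-1$.*

**Proof.** Row $i$ ranges over a box $R_i$. Since the rows and right-hand sides vary independently, $x\in S(I,IA,ib)$ if and only if $x$ is feasible for some $A\in IA$, $b\in ib$ and

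$$\max_{a\in R_i}ax\ge\underline b_i\quad\text{for all }i\in I.$$

Within a fixed closed orthant, the condition for row $i$ is given by a halfspace $H_i$.

Let $X$ be the set of pairs $(i,a)$ with $a$ a vertex of $R_i$, so that $|X|\le2^nm$. Apply Property 2.2 to the matrix of all these vertices, and fix $c_0\in Q$. A set $I$ is admissible for some $A\in IA$ exactly when the vertices of the boxes $R_i$, $i\in I$, generate a cone that meets $Q$. A minimal set of such vertices either has at most $n-1$ elements, or has $n$ elements and contains $c_0$ in its cone.

For the first alternative, keep all members of $T_2(IA,IC)$ with at most $n-1$ elements. For the second, work in each orthant, attach $H_i$ to every pair $(i,a)$, and apply Remark 2.5 and Property 2.9 with $p=n$ to the tuples whose cone contains $c_0$. For each retained tuple, keep a member of $T_2(IA,IC)$ contained in its set of row indices. These $O(m^{n-1+\varepsilon})$ terms cover (16). The last assertion follows from Property 2.5(a), since a fixed matrix is a special interval matrix. □

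## 3. Conclusions

For a fixed constraint matrix and fixed $n\ge3$, the worst-case length $\Theta(m^n)$ of Tu's formula can be reduced by a factor of order $m$, and no description by convex sets can reduce it further. With $r$ interval right-hand sides, the exact order is $\Phi_n(m,r)$, which runs from the upper bound theorem at $r=0$ to $m^{n-1}$ at $r=m$. If every scenario is feasible and the number of objective functions is fixed, the optimal exponent is $n-2$. In all these cases, selecting among Tu's own polyhedra achieves the same worst-case exponent as allowing arbitrary convex sets.

These results concern the size of a description, and we have not tried to optimize the time needed to construct it. We also leave open whether the factor $m^\varepsilon$ can be removed from Property 2.10 and Corollary 2.11, and whether the factor $k$ is needed in Property 2.10.

## References

1. A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G.M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, **1999**.
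2. J. Cardinal, T.M. Chan, J. Iacono, S. Langerman and A. Ooms, Subquadratic encodings for point configurations. **2018**, arXiv:1801.01767.
3. B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry. *Combinatorica* **1990**, 10, 229-249.
4. K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, 42, 488-499.
5. T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **1965**, EC-14, 326-334.
6. E. Garajová and M. Hladík, On the optimal solution set in interval linear programming. *Comput. Optim. Appl.* **2019**, 72, 269-292.
7. H. Isermann, Proper efficiency and the linear vector maximum problem. *Oper. Res.* **1974**, 22, 189-191.
8. J. Matoušek, *Lectures on Discrete Geometry*. Springer, New York, **2002**.
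9. P. McMullen, The maximum numbers of faces of a convex polytope. *Mathematika* **1970**, 17, 179-184.
10. C. Michini and Y. Wang, Polyhedral structures for parametric linear programs. **2026**, arXiv:2612.23316.
11. M. Mohammadi and M. Gentili, The outcome range problem in interval linear programming. **2019**, arXiv:1910.05913.
12. K.G. Murty, Computational complexity of parametric linear programming. *Math. Program.* **1980**, 19, 213-219.
13. N.H. Mustafa and S. Ray, Improved results on geometric hitting set problems. *Discrete Comput. Geom.* **2010**, 44, 883-895.
14. M. Rada, M. Hladík and E. Garajová, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. **2017**, arXiv:1712.00350.
15. T.V. Tu, Optimization over the efficient set of a parametric multiple objective linear programming problem. *European J. Oper. Res.* **2000**, 122, 570-583.
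16. T.V. Tu, A common formula to compute the efficient sets of a class of multiple objective linear programming problems. *Optimization* **2015**, 64, 2065-2092.
17. T.V. Tu, Finding all possibly efficient solutions of an interval multiple objective linear programming problem. *Preprints* **2025**, doi:10.20944/preprints202403.1314.v3.
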